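\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{a4wide}

\newcommand{\EL}{\mathbf{EL}}
\newcommand{\PLKw}{\mathbf{PLKw}}
\newcommand{\SPLKw}{\mathbb{PLKW}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\Kw}{\mathit{Kw}}
\newcommand{\hK}{\hat K}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LS}{\mathtt{LS}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Knowing Whether on Branching Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
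\maketitle

\begin{abstract}
Knowing whether logic fails to define the usual frame properties, and the standard proofs of this exploit worlds with at most one successor. We ask what remains of the failure on branching frames, where such worlds do not occur. For one agent, we show that the frame condition of $\hK^kK^lp\to K^m\hK^np$ is definable on branching frames exactly when $l,n\le1$, or it holds on all serial frames, or it is density. Each of the other conditions, for instance that of $p\to\hK\hK p$, stays undefinable whatever lower bound is put on the number of successors. For fixed $r\ge2$, defining it on frames with at most $N$ worlds and at least $r$ successors per world takes $\frac1r\log_2N+O(1)$ variables. Moreover, every set of axioms for its knowing whether logic, over the minimal proof system, has infinitely many members that are neither canonical nor elementary. For any finite number of agents, we also determine under which combinations of reflexivity, symmetry, transitivity and Euclidicity knowing whether defines the same classes of branching frames as knowing that.
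\end{abstract}

\section{Introduction}

In `Knowing whether' \cite{FWD13}, Fan, Wang and van Ditmarsch study the modal language whose only operator is $\Kw$, where $\Kw\phi$ means $K\phi\vee K\neg\phi$. They prove that it defines none of seriality, reflexivity, symmetry, transitivity and Euclidicity. Their proof uses frames in which every world has at most one successor, so that the agent knows whether $\phi$ for every $\phi$. They also prove that knowing that is `almost definable' from knowing whether: it can be recovered at any world where the agent is ignorant of something. From this observation they build a canonical model, and with it they axiomatize the logics of several frame classes.

These results suggest that worlds with at most one successor are the only obstacle. Call a frame \emph{branching} if it has no such worlds. At any world of a branching frame, a fresh variable can be made unknown to the agent. One may therefore hope that on branching frames knowing whether defines whatever knowing that defines. One may also hope that the canonical model method extends to all Lemmon--Scott conditions, the family to which the five properties belong, if need be with infinitely many axioms.

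Both hopes fail, because finitely many variables cannot always make the agent ignorant at all worlds \emph{at once}. Consider the frame whose worlds are the natural numbers, the infinite sets of natural numbers, and a root. Each set sees its elements. The root and the numbers see all the sets. Every world has infinitely many successors, and $p\to\hK\hK p$ is not valid, since the root has no predecessor. (Here $\hK$ is the dual of $K$.) Now evaluate finitely many variables. Some infinite set $A$ consists of numbers that agree on all of them, and at $A$ the agent is ignorant of no formula in these variables. So no knowing whether formula in these variables notices if we add a copy of $A$ whose only successor is the root. But the enlarged frame validates $p\to\hK\hK p$.

The second obstacle is thus a chromatic number, that of the hypergraph of successor sets. We determine exactly which one-agent Lemmon--Scott conditions it makes undefinable (Theorem~\ref{thm.ls}), and in which of the common frame classes undefinability persists (Theorem~\ref{thm.cube}). For each undefinable condition we obtain a bound on the number of variables needed on finite frames that is tight up to an additive constant (Theorem~\ref{thm.vars}). We also show that its logic cannot be axiomatized by canonical or elementary formulas (Theorem~\ref{thm.ax}).

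\medskip

Section~\ref{sec.syntax} fixes the terminology. Section~\ref{sec.pos} contains the definability results and Section~\ref{sec.neg} the matching negative results. Section~\ref{sec.ax} is about axiomatization. Section~\ref{sec.lit} relates the results and methods to earlier work.

\section{Syntax, semantics and colourings}\label{sec.syntax}

\begin{definition}[Languages]
Fix a countably infinite set of variables and a finite non-empty set $\Ag$ of agents. The language $\PLKw$ is built from $\top$ and the variables with $\neg$, $\wedge$ and the operators $\Kw_i$ for $i\in\Ag$. The language $\EL$ has $K_i$ in place of $\Kw_i$. We write $\hK_i$ for $\neg K_i\neg$.
\end{definition}

\begin{definition}[Semantics]
A \emph{frame} $\F$ is a non-empty set $S$ with a binary relation $R_i$ for each agent. A \emph{model} is a frame with a valuation. Let $R_i(s)$ be the set of $R_i$-successors of $s$. Then $K_i\phi$ is true at $s$ if $\phi$ is true throughout $R_i(s)$, and $\Kw_i\phi$ is true at $s$ if all members of $R_i(s)$ agree on $\phi$. We write $\F\vDash\phi$ if $\phi$ is true at every world under every valuation.
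\end{definition}

If there is one agent we drop the index, and we say that $s$ \emph{sees} the members of $R(s)$. Since $\Kw_i\phi$ is equivalent to $K_i\phi\vee K_i\neg\phi$, the standard preservation results \cite{BRV} apply to both languages. In particular, validity passes to generated subframes and bounded morphic images, and a formula is valid on a frame iff it is valid on all its point-generated subframes.

\begin{definition}[Branching frames, definability]
For a cardinal $\kappa\ge2$, a frame is \emph{$\kappa$-branching} if $|R_i(s)|\ge\kappa$ for all $i$ and $s$. \emph{Branching} means $2$-branching. A set $\Phi\subseteq\PLKw$ \emph{matches} $\phi\in\EL$ on a class $\mathrm C$ of frames if, for all $\F\in\mathrm C$, $\F\vDash\Phi$ iff $\F\vDash\phi$. If there is such a set, $\phi$ is \emph{$\Kw$-definable on $\mathrm C$}.
\end{definition}

For one agent and a tuple $\tau=(k,l,m,n)$ of natural numbers, the \emph{Lemmon--Scott formula} $\LS_\tau$ is $\hK^kK^lp\to K^m\hK^np$. It is valid on a frame iff
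\[
R^l(y)\cap R^n(z)\ne\emptyset\qquad\text{for all $x$, all $y\in R^k(x)$ and all $z\in R^m(x)$,}
\]
where $R^0$ is the identity \cite{LS77}. The \emph{mirror} $(m,n,k,l)$ of $\tau$ gives the same condition.

\begin{definition}[Tame and wild]
A tuple is \emph{tame} if it or its mirror is of one of the following kinds, and \emph{wild} otherwise.
\begin{enumerate}
\item $(k,l,m,n)$ with $l\le1$ and $n\le1$;
\item $(0,m+n,m,n)$, whose condition holds on all serial frames;
\item $(0,2,1,0)$, whose condition is density, $R\subseteq R^2$.
\end{enumerate}
\end{definition}

The five properties considered in \cite{FWD13} are of the first kind, and so is confluence. The formulas $p\to\hK\hK p$, $KKp\to\hK p$ and $KKKp\to Kp$ come from wild tuples.

\begin{definition}[Chromatic number]
A \emph{hypergraph} $H=(X,E)$ consists of a non-empty set $E$ of \emph{edges}, each a set with at least two elements, and the set $X=\bigcup E$ of \emph{vertices}. Its \emph{chromatic number} $\chi(H)$ is the least finite number of colours with which $X$ can be coloured so that no edge is monochromatic, and is $\infty$ if there is none. For a branching frame $\F$, $\chi(\F)$ is the chromatic number of the hypergraph whose edges are all the sets $R_i(s)$.
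\end{definition}

We need two standard bounds. The first is Bernstein's lemma and the second is an alteration argument.

\begin{lemma}\label{lem.col}\
\begin{enumerate}
\item If $\lambda$ is infinite and $H$ has at most $\lambda$ edges, each of size at least $\lambda$, then $\chi(H)=2$.
\item If $N$ and $r\ge2$ are finite and $H$ has at most $N$ edges, each of size at least $r$, then $\chi(H)\le2\lceil N^{1/r}\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. List the edges in order type at most $\lambda$. In each edge in turn, give different colours to two vertices not coloured before. This is possible because fewer than $\lambda$ vertices have been used at each stage. Colour the remaining vertices arbitrarily.

2. Shrink each edge to $r$ elements and colour at random with $c=\lceil N^{1/r}\rceil$ colours. The expected number of monochromatic edges is at most $Nc^{1-r}\le c$. Take a colouring with at most $c$ of them, choose a vertex in each, and give every chosen vertex a new colour of its own.
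\end{proof}

\section{Frame correspondence: positive results}\label{sec.pos}

Given $h\ge1$ and variables $q_1,\dots,q_h$, we use the following abbreviations in $\PLKw$:
\[
I_i:=\bigvee_{j=1}^h\neg\Kw_iq_j,\qquad
\Box_i\psi:=I_i\wedge\Kw_i\psi\wedge\bigwedge_{j=1}^h\Kw_i(\psi\vee q_j),\qquad
\Diamond_i\psi:=I_i\wedge\neg\Box_i\neg\psi .
\]
The next lemma is the almost-definability of \cite{FWD13,FWD14}, with several witnesses of ignorance.

\begin{lemma}\label{lem.ad}
$\Box_i\psi$ is equivalent to $I_i\wedge K_i\psi$, and $\Diamond_i\psi$ is equivalent to $I_i\wedge\hK_i\psi$.
\end{lemma}

\begin{proof}
Clearly $I_i\wedge K_i\psi$ implies $\Box_i\psi$. Suppose that $\Box_i\psi$ is true at $s$ and $K_i\psi$ is not. Then $\psi$ is false throughout $R_i(s)$, so $\psi\vee q_j$ agrees there with $q_j$. Hence every $\Kw_iq_j$ is true at $s$, contradicting $I_i$. The second claim follows from the first.
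\end{proof}

Let $\gamma_0:=\top$ and $\gamma_{d+1}:=\bigwedge_{i\in\Ag}\Box_i\gamma_d$. For $\phi\in\EL$ of modal depth $d$, take $q_1,\dots,q_h$ not occurring in $\phi$, and let $\phi^\Box$ result from replacing each $K_i$ by $\Box_i$. Put
\[\theta_h(\phi):=\gamma_d\to\phi^\Box.\]

\begin{proposition}\label{prop.theta}
The formula $\theta_h(\phi)$ is valid on every frame that validates $\phi$. Conversely, if $\F$ is branching, $\chi(\F)\le2^h$ and $\F\vDash\theta_h(\phi)$, then $\F\vDash\phi$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem.ad} and induction on $d$, the formula $\gamma_d$ implies $\psi\lra\psi^\Box$ for all $\psi\in\EL$ of depth at most $d$. So $\theta_h(\phi)$ is equivalent to $\gamma_d\to\phi$, which gives the first claim. For the second, take any valuation of the variables of $\phi$. Let $q_1,\dots,q_h$ encode a colouring in which no $R_i(s)$ is monochromatic. Then all $I_i$ are true everywhere, hence so is $\gamma_d$, and hence so is $\phi$.
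\end{proof}

\begin{proposition}\label{prop.classes}
Every $\phi\in\EL$ is matched by a single $\PLKw$-formula on each of the following classes:
\begin{enumerate}
\item the reflexive frames;
\item the transitive branching frames;
\item the Euclidean branching frames, if there is one agent;
\item the symmetric branching frames, if there is one agent.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Replace $K_i\psi$ by $\psi\wedge\Kw_i\psi$, as in \cite[Prop.~8]{FWD13}.

2. We show that two colours suffice for the successor sets of one transitive branching relation $R$. Then $\chi(\F)\le2^{|\Ag|}$, and Prop.~\ref{prop.theta} applies.

Call $w$ \emph{stable} if $|R(w')|=|R(w)|$ for all $w'\in R(w)$. Every world has a stable successor: by transitivity, any successor $w$ with $|R(w)|$ least is one. Let $D$ be a maximal set of stable worlds with pairwise disjoint successor sets. For each $w\in D$, colour $R(w)$ with two colours so that both occur in $R(w')$ for every $w'\in R(w)$. If $R(w)$ is finite this is possible because $R(w')=R(w)$, and otherwise by Lemma~\ref{lem.col}.1. Colour the other worlds arbitrarily. Given any $s$, take a stable $s'\in R(s)$. By maximality there are $w\in D$ and $w'\in R(s')\cap R(w)$. Then $R(w')\subseteq R(s)$, so both colours occur in $R(s)$.

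3. In a Euclidean frame, $w\in R(s)$ implies $R(s)\subseteq R(w)$. So in the subframe generated by $s$ every successor set includes $R(s)$, and this subframe has chromatic number $2$. Apply Prop.~\ref{prop.theta} to the point-generated subframes.

4. Here the chromatic number can be infinite, and we use instead that each world sees the world from which it was reached. Let $\Sub(\psi)$ be the set of subformulas of $\psi$. For $\psi\in\EL$ and $T\subseteq\EL$, define $\psi^T\in\PLKw$ by recursion on $\psi$. The translation fixes $\top$ and the variables and commutes with $\neg$ and $\wedge$. If $\psi\notin T$, let $(K\psi)^T:=\neg\top$. If $\psi\in T$, let
\[
(K\psi)^T:=\bigvee_{U\subseteq\Sub(\psi)}\Big(\bigwedge_{\xi\in U}\xi^T\wedge\bigwedge_{\xi\in\Sub(\psi)\setminus U}\neg\xi^T\wedge\Kw(\psi^U)\Big).
\]
We claim that $\psi\lra\psi^T$ is true at a world $w$ of a symmetric model, provided that $T\cap\Sub(\psi)$ is the set of subformulas of $\psi$ true at some one successor $w'$ of $w$.

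The proof is by induction, and only the case $K\psi$ needs an argument. If $\psi\notin T$, then $w'$ shows that $K\psi$ is false at $w$. If $\psi\in T$, then $w'$ shows that $K\psi$ and $\Kw\psi$ agree at $w$. By the induction hypothesis, the first two conjuncts hold at $w$ for exactly one $U$, namely the set of subformulas of $\psi$ true at $w$. Every successor of $w$ sees $w$, so by the induction hypothesis $\psi$ and $\psi^U$ agree throughout $R(w)$. This proves the claim.

Now take $h=1$, with $q_1$ not in $\phi$. Define $\psi^\circ$ with the same Boolean clauses and
\[
(K\psi)^\circ:=\bigvee_{U\subseteq\Sub(\psi)}\Big(\bigwedge_{\xi\in U}\xi^\circ\wedge\bigwedge_{\xi\in\Sub(\psi)\setminus U}\neg\xi^\circ\wedge\Box(\psi^U)\Big).
\]
By the claim, Lemma~\ref{lem.ad} and induction, $\psi\lra\psi^\circ$ holds in symmetric models wherever $\neg\Kw q_1$ does. In a branching frame $\neg\Kw q_1$ can be made true at any given world. So $\neg\Kw q_1\to\phi^\circ$ matches $\phi$.
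\end{proof}

\begin{proposition}\label{prop.tame}
If $\tau$ is tame, then $\LS_\tau$ is matched by a single $\PLKw$-formula on the class of all branching frames.
\end{proposition}

\begin{proof}
Let $l,n\le1$. Take $h=k+m+1$ and consider
\[\neg(\Diamond^k\Box^lp\wedge\Diamond^m\Box^n\neg p).\]
By Lemma~\ref{lem.ad} this follows from $\LS_\tau$. Conversely, let the condition fail at $x,y,z$ in a branching frame. Choose paths of lengths $k$ and $m$ from $x$ to $y$ and $z$. They contain at most $h$ worlds. Use one $q_j$ for each of these worlds to make $I$ true there, and let $p$ be true exactly on $R^l(y)$. Then the displayed formula is false at $x$.

For tuples of the second kind, take $\top$.

For density, take $h=2$ and $\alpha:=p\wedge\Box\neg p$, and consider
\[\Diamond\alpha\to\Diamond\neg\Kw\alpha.\]
Suppose that the frame is dense, $I$ is true at $x$, and $\alpha$ is true at $z\in R(x)$. There are $y$ and $y'$ with $xRyRz$ and $yRy'Rz$. As $y'$ sees the $p$-world $z$, $\alpha$ is false at $y'$. So $\neg\Kw\alpha$ is true at $y$, as required. Conversely, let $z\in R(x)\setminus R^2(x)$ in a branching frame. Then $z$ does not see itself. Make $p$ true only at $z$, and make $I$ true at $x$ and $z$. Now $\alpha$ is true exactly at $z$, which no successor of $x$ sees. So $\Diamond\alpha$ is true at $x$ and $\Diamond\neg\Kw\alpha$ is false there.
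\end{proof}

\section{Frame correspondence: negative results}\label{sec.neg}

The negative results rest on a lemma that allows arrows to be redirected at worlds where the agent has no relevant ignorance. For a set $\Sigma$ of formulas, call a set of worlds of a model \emph{$\Sigma$-uniform} if its members agree on every formula in $\Sigma$.

\begin{lemma}\label{lem.rewire}
Let $\Sigma\subseteq\PLKw$ be closed under subformulas. Let $f$ map the worlds of $\M'$ to those of $\M$, such that $w$ and $f(w)$ always satisfy the same variables. Suppose that for all $w$ and $i$, either $f[R'_i(w)]=R_i(f(w))$, or each of these two sets is $\Sigma$-uniform in $\M$. Then $w$ and $f(w)$ satisfy the same formulas of $\Sigma$.
\end{lemma}

\begin{proof}
By induction on formulas. For $\Kw_i\psi$, in the first case $\psi$ takes the same truth values on $R'_i(w)$ as on $R_i(f(w))$. In the second case $\Kw_i\psi$ is true at both $w$ and $f(w)$.
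\end{proof}

For a frame $\G$, let $\G\times\kappa$ have as worlds the pairs $(w,\alpha)$ with $\alpha<\kappa$, where $(w,\alpha)$ is $i$-related to $(w',\beta)$ iff $wR_iw'$. If $\G$ is serial, then $\G\times\kappa$ is $\kappa$-branching. From now on there is one agent, except in Section~\ref{sec.cube}.

\subsection{Seeds}

We first find, for each wild tuple, a finite frame that violates its condition and can be repaired by adding a single world.

\begin{definition}[Seed]
A \emph{seed} for $\tau$ is a pair of finite serial frames $\B\nvDash\LS_\tau$ and $\B^+\vDash\LS_\tau$ with the following properties.
\begin{itemize}
\item $\B$ has a world $u$ whose only successor is a world $v\ne u$.
\item $\B^+$ results from $\B$ by adding a new world $u^*$, an arrow to $u^*$ from every predecessor of $u$, and one arrow from $u^*$ to a world $t\ne u$. We allow $t=u^*$.
\end{itemize}
\end{definition}

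\begin{proposition}\label{prop.seed}
Every wild tuple has a seed.
\end{proposition}

\begin{proof}
Write $s=m+n$. Up to mirroring, a wild tuple falls under one of five cases:
\begin{enumerate}
\item $l\ge2$, $l\ge n$, $k\ge1$, and either $m\ge1$ or $k>n$;
\item $k=0$, $m\ge1$, $l\ge3$ and $l>s$;
\item $k=0$ and $2\le l<s$;
\item $k=m=0$, $l=1$ and $n\ge2$;
\item $k=0$, $l=m\le1$ and $n\ge2$.
\end{enumerate}
Indeed, if $k,m\ge1$ we can arrange $l\ge n$, which gives case 1. Otherwise we can arrange $k=0$, so that $l\ne s$, and if also $m=0$ we can arrange $l<n$. If now $l>s$, then $m\ge1$, and $l=2$ would give density, so this is case 2. If $2\le l<s$, it is case 3. There remains $l\le1$, which forces $n\ge2$. If $m>l$ the mirror falls under case 1, and if $m\le l$ we have case 4 or 5.

In each case we list all arrows of $\B$. We write $Q$ for the relation of the frame under discussion.

\medskip\noindent\emph{Case 1.} The worlds are $u$, $a_0,\dots,a_l$ and $b_0,\dots,b_n$, with $v=a_l$ and $t=b_n$. The worlds $v$ and $t$ see every world. The other arrows are
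\[
a_j\to a_j,\quad a_j\to a_{j+1}\quad(j<l),\qquad b_j\to b_{j+1}\quad(j<n),\qquad a_{l-2}\to u\to v .
\]
In $\B$ it takes $l$ steps to reach $v$ from $a_0$, so $Q^l(a_0)$ is disjoint from $Q^n(b_0)=\{t\}$. There is an $x$ with $a_0\in Q^k(x)$ and $b_0\in Q^m(x)$, namely $t$ if $m\ge1$, and $b_0$ if $m=0$. So the condition fails.

In $\B^+$ we show that $Q^l(y)$ meets $Q^n(z)$ for all $y$ and $z$. If $y$ reaches $v$ or $t$ in fewer than $l$ steps, $Q^l(y)$ contains every world. This leaves $y=a_0$, and $y=b_0$ when $n=l$. The set $Q^l(a_0)$ includes $Y=\{a_0,\dots,a_l,u,u^*,t\}$. Every member of $Y$ has a successor in $Y$, and $t\in Q^n(b_j)$ for all $j$. So $Y$ meets every $Q^n(z)$. Finally, if $n=l$, then $t\in Q^l(z)$ for every $z$, which settles $y=b_0$.

\medskip\noindent\emph{Case 2.} The worlds are $a_0,\dots,a_s,u,v,t$. The world $t$ sees every world. The other arrows are
\[a_0\to a_1\to\dots\to a_s\to v,\qquad a_0\to u\to v\to v.\]
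In $\B$ we have $Q^l(a_0)=\{v\}$ and $Q^n(a_m)=\{a_s\}$, so the condition fails. In $\B^+$, $Q^l(x)$ contains every world if $x\in\{a_0,u^*,t\}$, and $Q^l(x)=Q^s(x)=\{v\}$ for all other $x$.

\medskip\noindent\emph{Case 3.} Take $a_0\to a_1\to\dots\to a_l\to t\to t$, with $u=a_{l-1}$ and $v=a_l$. In $\B$ we have $Q^l(a_0)=\{v\}$ and $Q^s(a_0)=\{t\}$. In $\B^+$ we have $t\in Q^l(x)$ and $Q^s(x)=\{t\}$ for every $x$.

\medskip\noindent\emph{Case 4.} Take $a\to u\to v\to v$, and let $t=u^*$. In $\B$ we have $Q(a)=\{u\}$ and $Q^n(a)=\{v\}$. In $\B^+$ every $x$ sees a reflexive world, which then lies in $Q(x)\cap Q^n(x)$.

\medskip\noindent\emph{Case 5.} Let each of $t$ and $v$ see both $u$ and $v$, and let $u$ see $v$. If $l=1$, add a world $a$ that sees only $t$. Put $x=t$ if $l=0$, and $x=a$ if $l=1$. In $\B$ we have $Q^l(x)=Q^m(x)=\{t\}$ but $t\notin Q^n(t)$. The frame $\B^+$ has the closed paths
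\[u\to v\to\dots\to v\to u,\qquad t\to u^*\to t,\qquad t\to v\to\dots\to v\to u^*\to t,\]
where $v$ may occur any positive number of times. So $z\in Q^n(z)$ for all $z\ne a$. Any $z$ in a set $Q^m(x')=Q^l(x')$ differs from $a$, so the condition holds.
\end{proof}

\subsection{Frames from hypergraphs}

Fix a wild tuple $\tau$ and a seed for it. We replace the arrow $u\to v$ by a hypergraph.

\begin{definition}[The frame $\F_\kappa(H)$]
Let $\kappa\ge2$, and let $H=(X,E)$ have edges of size at least $\kappa$. The frame $\F_\kappa(H)$ is partitioned into \emph{fibres}, one over each world of $\B$. The fibre over $v$ is $X$, that over $u$ is $E\times\kappa$, and every other fibre has $\kappa$ elements. A world $(A,\alpha)$ over $u$ sees exactly the members of $A$. A world over $b\ne u$ sees exactly the worlds over the successors of $b$.
\end{definition}

\begin{lemma}\label{lem.main}\
\begin{enumerate}
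\item $\F_\kappa(H)$ is $\kappa$-branching, $\F_\kappa(H)\nvDash\LS_\tau$, and $\chi(\F_\kappa(H))\le\chi(H)$.
\item There is a $\kappa$-branching frame $\F^+_\kappa(H)\vDash\LS_\tau$ with the following property. If $\psi\in\PLKw$ has at most $h$ variables, $2^h<\chi(H)$ and $\F^+_\kappa(H)\vDash\psi$, then $\F_\kappa(H)\vDash\psi$.
\item Both frames have at most $C\kappa^2(|X|+|E|)$ worlds, where the finite number $C$ depends only on the seed.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Each successor set is an edge of $H$ or includes a whole fibre, so it has at least $\kappa$ elements. The projection to $\B$ is a surjective bounded morphism, so $\LS_\tau$ is not valid. Given a colouring of $H$ without monochromatic edges, use two of its colours on each of the other fibres. Then no edge and no fibre is monochromatic.

2. Extend $\F_\kappa(H)$ to a serial frame $\G$ by adding a fibre over $u^*$. If $t\ne u^*$, this fibre has one world $w^*$ for each $w$ over $t$, and $w^*$ sees only $w$. If $t=u^*$, it has a single world, which sees only itself. In both cases, every world over a predecessor of $u$ sees all new worlds. Put $\F^+_\kappa(H):=\G\times\kappa$.

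We first check the frame condition. Let $R$ and $Q$ be the relations of $\G$ and $\B^+$, and let $\pi:\G\to\B^+$ be the projection. For every arrow $b\to b'$ of $\B^+$, each world over $b$ has a successor over $b'$, and each world over $b'$ has a predecessor over $b$. In particular $\pi$ is a bounded morphism. Call the arrow $u\to v$ \emph{thin}, and also $u^*\to t$ if $t\ne u^*$. If $b\to b'$ is not thin, every world over $b$ sees every world over $b'$. No thin arrow is followed by a thin arrow. We claim that
\begin{equation}\label{eq.lift}
R^j(y)=\pi^{-1}[Q^j(\pi(y))]\qquad\text{for all $y$ and all $j\ge2$.}
\end{equation}
The inclusion from left to right is clear. For the converse with $j=2$, let $\pi(y)\to b\to\pi(w)$. If the first arrow is not thin, take a predecessor of $w$ over $b$. Otherwise the second is not thin, and we take a successor of $y$ over $b$. Either way we get a path of length $2$ from $y$ to $w$. Larger $j$ follow by induction, since $R^{j+1}(y)=\bigcup_{y'\in R(y)}R^j(y')$ and $\pi[R(y)]=Q(\pi(y))$.

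By mirroring we may assume $l\ge2$. Let $y\in R^k(x)$ and $z\in R^m(x)$. As $\B^+\vDash\LS_\tau$, there is a $b\in Q^l(\pi(y))\cap Q^n(\pi(z))$. Choose $w\in R^n(z)$ over $b$. Then $w\in R^l(y)$ by \eqref{eq.lift}. So $\G$ satisfies the condition. So does $\G\times\kappa$: each copy of $z$ reaches some copy of $w$ in $n$ steps, and each copy of $y$ reaches every copy of $w$ in $l$ steps.

Now let $\psi$ and $h$ be as stated, let $\Sigma=\Sub(\psi)$, and let $\M$ be any model on $\F_\kappa(H)$. Colour $X$ by the truth values of the variables of $\psi$. As $2^h<\chi(H)$, some edge $A$ is monochromatic. All members of $X$ have the same successors, so $A$ is $\Sigma$-uniform. Define a surjection $f:\G\times\kappa\to\F_\kappa(H)$ by
\[
f(w,\alpha)=\begin{cases}(A,0)&\text{if $w$ is over $u^*$,}\\ w&\text{otherwise,}\end{cases}
\]
and pull the valuation back along $f$. If $w$ is not over $u^*$, then $f$ maps the successors of $(w,\alpha)$ onto the successors of $w$ in $\M$, because such a $w$ sees $(A,0)$ whenever it sees a new world. If $w$ is over $u^*$, then $f$ maps the successors of $(w,\alpha)$ to a single world, and the successor set of $(A,0)$ is $A$. So Lemma~\ref{lem.rewire} applies. Since $\psi$ is valid on $\G\times\kappa$, it is true throughout $\M$.

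3. Each fibre of $\G$ has at most $\kappa(|X|+|E|)$ elements. Take for $C$ the size of $\B^+$.
\end{proof}

\begin{theorem}\label{thm.ls}
Let there be one agent, and let $\kappa\ge2$ be any cardinal. Then $\LS_\tau$ is $\Kw$-definable on the $\kappa$-branching frames iff $\tau$ is tame. In that case a single formula suffices.
\end{theorem}

\begin{proof}
The tame case is Prop.~\ref{prop.tame}. Let $\tau$ be wild. Let $X$ be an infinite set of size at least $\kappa$, and let the edges of $H$ be all its subsets of size $\kappa$. Every finite colouring of $X$ has a colour class of size $|X|$, so $\chi(H)=\infty$. A set matching $\LS_\tau$ would be valid on $\F^+_\kappa(H)$, and hence on $\F_\kappa(H)$ by Lemma~\ref{lem.main}. But $\F_\kappa(H)\nvDash\LS_\tau$.
\end{proof}

\subsection{Special frame classes}\label{sec.cube}

Next we show that the list in Prop.~\ref{prop.classes} cannot be extended within the common frame classes. In particular, its two restrictions to one agent are needed.

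\begin{theorem}\label{thm.cube}
Let $\kappa\ge2$, and let $\Pi$ be a set of properties among reflexivity, symmetry, transitivity and Euclidicity. Let $\mathrm C$ be the class of $\kappa$-branching frames in which every relation has every property in $\Pi$. Some $\EL$-formula fails to be $\Kw$-definable on $\mathrm C$ in exactly the following cases:
\begin{itemize}
\item $\Pi$ is empty;
\item there are at least two agents, and $\Pi$ consists of symmetry alone or of Euclidicity alone.
\end{itemize}
In all other cases every $\EL$-formula is matched on $\mathrm C$ by a single $\PLKw$-formula.
\end{theorem}

\begin{proof}
Symmetry and Euclidicity together imply transitivity, so the positive cases follow from Prop.~\ref{prop.classes}. For one agent and empty $\Pi$, use Theorem~\ref{thm.ls}. For the remaining cases, take distinct agents $a,b$ and
\[\phi:=K_aK_bp\to\hK_ap.\]
This formula is valid on a frame iff for every $x$ there are $y,z\in R_a(x)$ with $yR_bz$.

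Let $H=(X,E)$ be as in the proof of Theorem~\ref{thm.ls}. The worlds of $\F$ are the vertices and the edges of $H$. Every agent other than $b$ has the equivalence relation with classes $X$ and $E$. For $A\in E$, let $R_b(A)=A$. For $x\in X$, let $R_b(x)=X$ to obtain a Euclidean frame, or $R_b(x)=X\cup\{A\in E\mid x\in A\}$ to obtain a symmetric one. With the appropriate choice, $\F\in\mathrm C$. There is no $b$-arrow within $E$, so $\F\nvDash\phi$.

Obtain $\G$ by adding a world $*$ to the equivalence class $E$, with a loop at $*$ as the only new $b$-arrow. Then $\G\times\kappa\in\mathrm C$. Both $a$-classes of $\G\times\kappa$ contain a $b$-reflexive world, so $\G\times\kappa\vDash\phi$.

It remains to show that any $\psi\in\PLKw$ valid on $\G\times\kappa$ is valid on $\F$. Given a model on $\F$, colour $X$ by the truth values of the subformulas of $\psi$. As $\chi(H)=\infty$, some edge $A$ is $\Sub(\psi)$-uniform. Map $(*,\alpha)$ to the world $A$ and every other $(w,\alpha)$ to $w$, and pull the valuation back. This surjection maps successor sets onto successor sets, except for agent $b$ at $(*,\alpha)$. There the two sets of Lemma~\ref{lem.rewire} are $\{A\}$ and $A$, and each is uniform. So $\psi$ is true throughout the given model.
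\end{proof}

\subsection{Counting variables and successors}

On frames of bounded finite size, Prop.~\ref{prop.theta} restores definability at the price of extra variables. For wild tuples that construction is optimal up to an additive constant, although $\LS_\tau$ itself has one variable.

\begin{theorem}\label{thm.vars}
Fix a wild $\tau$ and a finite $r\ge2$. Let $\nu(N)$ be the least $h$ such that some set of $\PLKw$-formulas, each with at most $h$ variables, matches $\LS_\tau$ on the one-agent $r$-branching frames with at most $N$ worlds. Then
\[\nu(N)=\tfrac1r\log_2N+O(1),\]
where the implied constant depends on $\tau$ and $r$. The upper bound is attained by a single formula.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.col}.2 and Prop.~\ref{prop.theta}, $\theta_h(\LS_\tau)$ matches $\LS_\tau$ on these frames as soon as $2^h\ge2\lceil N^{1/r}\rceil$. It has $h+1$ variables.

For the lower bound, let the edges of $H$ be all $r$-element subsets of a set of size $(r-1)2^h+1$. By the pigeonhole principle, $\chi(H)>2^h$. By Lemma~\ref{lem.main}.3, $\F_r(H)$ and $\F_r^+(H)$ have at most $C'2^{rh}$ worlds, where $C'$ depends only on $\tau$ and $r$. So $C'2^{rh}\le N$ implies $\nu(N)>h$, by the other two parts of that lemma.
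\end{proof}

With an infinite upper bound on the number of successors, definability is equivalent to a statement of infinite combinatorics.

\begin{proposition}\label{prop.card}
Let $2\le\kappa\le\lambda$ with $\lambda$ infinite, and let $\tau$ be wild. Let $\mathrm C(\kappa,\lambda)$ be the class of one-agent frames with $\kappa\le|R(s)|\le\lambda$ for all $s$. The following are equivalent.
\begin{enumerate}
\item Every hypergraph with at most $\lambda$ edges, all of size $\kappa$, has finite chromatic number.
\item Every $\EL$-formula is matched on $\mathrm C(\kappa,\lambda)$ by a single $\PLKw$-formula.
\item $\LS_\tau$ is $\Kw$-definable on $\mathrm C(\kappa,\lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume 1. The chromatic numbers in question have a common bound $2^h$, since otherwise a countable disjoint union would refute 1. A point-generated frame in the class has at most $\lambda$ worlds. Shrinking its successor sets to size $\kappa$ shows that its chromatic number is at most $2^h$. So 2 follows from Prop.~\ref{prop.theta}. Clearly 2 implies 3. If $H$ refutes 1, then $\F_\kappa(H)$ and $\F^+_\kappa(H)$ have at most $\lambda$ worlds, and by Lemma~\ref{lem.main} they refute 3.
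\end{proof}

\begin{corollary}
For wild $\tau$, the formula $\LS_\tau$ is $\Kw$-definable on $\mathrm C(\aleph_0,\aleph_0)$ but not on $\mathrm C(\aleph_0,2^{\aleph_0})$. Whether it is $\Kw$-definable on $\mathrm C(\aleph_0,\aleph_1)$ is independent of ZFC, if ZFC is consistent.
\end{corollary}

\begin{proof}
We use Prop.~\ref{prop.card}. The first claim follows from Lemma~\ref{lem.col}.1, and the second from the hypergraph of all infinite sets of natural numbers. So the continuum hypothesis gives undefinability on $\mathrm C(\aleph_0,\aleph_1)$.

Assume instead Martin's axiom for $\aleph_1$ dense sets, and let $(X,E)$ have at most $\aleph_1$ edges, all infinite. The finite partial functions from $X$ to $\{0,1\}$ form a partial order with the countable chain condition. For each edge, those taking both values on it form a dense set. A filter meeting all these sets yields a $2$-colouring without monochromatic edges. Each of the two hypotheses is consistent relative to ZFC \cite{Kunen}.
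\end{proof}

\section{Axiomatization}\label{sec.ax}

We now return to arbitrary one-agent frames. Let $\Lambda_\tau$ be the set of $\PLKw$-formulas valid on all frames for $\LS_\tau$, branching or not.

The minimal system $\SPLKw$ of \cite[Def.~14]{FWD13} has as axioms the instances of tautologies and of
\begin{gather*}
\Kw(\xi\to\phi)\wedge\Kw(\neg\xi\to\phi)\to\Kw\phi,\qquad \Kw\phi\lra\Kw\neg\phi,\\
\Kw\phi\to\Kw(\phi\to\psi)\vee\Kw(\neg\phi\to\xi).
\end{gather*}
Its rules are modus ponens, $\phi\,/\,\Kw\phi$, and $\phi\lra\psi\,/\,\Kw\phi\lra\Kw\psi$. We write $\SPLKw+\Gamma$ for the logic obtained by adding all substitution instances of members of $\Gamma$ as axioms. Every frame validating $\Gamma$ validates this logic.

\begin{definition}[Canonical and elementary formulas]
The \emph{canonical frame} of a logic $\SPLKw+\Gamma$ \cite[Def.~20]{FWD13} consists of its maximal consistent sets, where $\Delta$ sees $\Delta'$ iff
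\begin{enumerate}
\item $\neg\Kw\xi\in\Delta$ for some $\xi$, and
\item $\neg\psi\in\Delta'$ whenever $\Kw\psi\wedge\Kw(\psi\to\xi)\wedge\neg\Kw\xi\in\Delta$ for some $\xi$.
\end{enumerate}
A formula $\psi\in\PLKw$ is \emph{canonical} if it is valid on the canonical frame of $\SPLKw+\{\psi\}$. It is \emph{elementary} if the class of frames validating it is defined by a set of first-order sentences.
\end{definition}

The completeness proofs of \cite{FWD13} for transitive and for Euclidean frames show that the axioms used there are canonical. We show that no such axioms exist for a wild tuple, even though the logic as a whole is valid on its canonical frame.

\subsection{Canonical frames and inverse limits}

Let $\tp(w)$ be the set of $\PLKw$-formulas true at $w$. Call a model \emph{saturated} if a set of $\PLKw$-formulas is true at some successor of a world whenever each of its finite subsets is.

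\begin{lemma}\label{lem.types}
Let all theorems of $\SPLKw+\Gamma$ be true throughout a saturated model. If some $\neg\Kw\xi$ is in $\tp(w)$, then the successors of $\tp(w)$ in the canonical frame are exactly the members of $\tp[R(w)]$. Otherwise $\tp(w)$ has no successors, and $\tp[R(w)]$ has at most one element.
\end{lemma}

\begin{proof}
The second claim is immediate. Under the hypothesis of the first, \cite[Prop.~9]{FWD13} states that $K\neg\psi$ is true at $w$ iff $\Kw\psi\wedge\Kw(\psi\to\xi)\wedge\neg\Kw\xi$ is true at $w$ for some $\xi$. So $\tp(w)$ sees $\Delta'$ iff every member of $\Delta'$ is true at some successor of $w$. As $\Delta'$ is closed under conjunction and the model is saturated, this holds iff $\Delta'\in\tp[R(w)]$.
\end{proof}

The next proof is Fine's argument \cite{Fine}, adapted to this canonical frame.

\begin{proposition}
For every $\tau$, the logic $\Lambda_\tau$ is valid on its canonical frame.
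\end{proposition}

\begin{proof}
By first-order compactness, each maximal $\Lambda_\tau$-consistent set is satisfied in a model on a frame for $\LS_\tau$. Take the disjoint union of one such model for each set, and let $\M$ be an $\omega$-saturated elementary extension of it. Then $\M$ is saturated in our sense, its frame validates $\Lambda_\tau$, and $\tp$ maps it onto the canonical frame. Pull any valuation on the canonical frame back along $\tp$. By Lemma~\ref{lem.types}, Lemma~\ref{lem.rewire} applies with $\Sigma=\PLKw$. So $\Lambda_\tau$ is true everywhere under that valuation.
\end{proof}

Let $\F_1\leftarrow\F_2\leftarrow\cdots$ be a sequence of frames and surjective bounded morphisms. Its \emph{inverse limit} $\F_\infty$ consists of the \emph{threads}, that is, the sequences $x=(x_j)$ in which each $x_{j+1}$ is mapped to $x_j$. A thread $x$ sees $y$ iff $x_j$ sees $y_j$ for all $j$.

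\begin{lemma}\label{lem.limit}
Let all $\F_j$ be finite and branching, and let $\psi\in\PLKw$ be valid on each of them. If $\psi$ is canonical or elementary, then $\F_\infty\vDash\psi$.
\end{lemma}

\begin{proof}
Let $\psi$ be canonical. Each projection $\rho_j:\F_\infty\to\F_j$ is a bounded morphism, since a successor of $x_j$ can be lifted step by step to successors of $x_{j+1},x_{j+2},\dots$. There are countably many \emph{cylinders} $\rho_j^{-1}[Y]$. Choose a valuation under which the sets denoted by variables are exactly the cylinders. The values of any finitely many variables are pulled back from a single $\F_j$. Hence every formula denotes a cylinder, and every theorem of $\SPLKw+\{\psi\}$ is true everywhere.

The threads form a compact space in which the cylinders and the successor sets are closed. So the model is saturated. Distinct threads are separated by a variable, so $\tp$ is injective. Every thread has two distinct successors, so it satisfies some $\neg\Kw q$. By Lemma~\ref{lem.types}, $\tp$ is an isomorphism from $\F_\infty$ onto a generated subframe of the canonical frame of $\SPLKw+\{\psi\}$. Hence $\F_\infty\vDash\psi$.

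Now let $\psi$ be elementary. Then it is valid on the ultraproduct of the $\F_j$ over a non-principal ultrafilter. We show that $\F_\infty$ is a bounded morphic image of this ultraproduct. For $i\ge j$, let $\rho_{ij}:\F_i\to\F_j$ be the composite map. For an element $[x]$ of the ultraproduct, let $g[x]_j$ be the value that $\rho_{ij}(x_i)$ takes for almost all $i$. This value exists because $\F_j$ is finite. Then $g[x]$ is a thread, and $g$ preserves the relation. It is surjective, since $g[x]=x$ for every thread $x$.

Suppose that $g[x]$ sees the thread $y$. For each $i$, let $j(i)$ be the largest $j\le i$ with $\rho_{ij}(x_i)=g[x]_j$, and choose a successor $z_i$ of $x_i$ with $\rho_{i,j(i)}(z_i)=y_{j(i)}$. If there is no such $j$, choose any successor. For each $j$, almost all $i$ satisfy $j(i)\ge j$, and hence $\rho_{ij}(z_i)=y_j$. So $[x]$ sees $[z]$ and $g[z]=y$.
\end{proof}

\subsection{The lower bound}

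The chromatic number can collapse in an inverse limit, as the following construction shows.

\begin{lemma}\label{lem.drop}
Let $\tau$ be wild, and let $c,d\ge2$ be finite. There are finite hypergraphs $H_1,H_2,\dots$ with $\chi(H_j)>c$, and a hypergraph $H_\infty$ with $\chi(H_\infty)=d$, such that $\F_2(H_\infty)$ is isomorphic to an inverse limit of the frames $\F_2(H_j)$.
\end{lemma}

\begin{proof}
Consider the tree of finite sequences over $\{0,\dots,c\}$. A \emph{binary subtree of height $j$} is obtained by starting at the root and choosing exactly two children of each chosen node of length less than $j$. Let $T_j$ have the sequences of length $j$ as vertices, and the sets of leaves of binary subtrees of height $j$ as edges.

Every colouring of the sequences of length $j$ with $c$ colours admits a binary subtree of height $j$ with monochromatic leaves. This is trivial for $j=0$. For $j+1$, each node of length $j$ has two children of the same colour. Give the node that colour, apply the induction hypothesis, and extend the resulting subtree by these pairs of children. Hence $\chi(T_j)>c$ for $j\ge1$.

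Let $T_\infty$ have the infinite sequences as vertices, and the sets of branches of binary subtrees of infinite height as edges. It has at most $2^{\aleph_0}$ edges, each of size $2^{\aleph_0}$. By Lemma~\ref{lem.col}.1, $\chi(T_\infty)=2$. For $1\le j\le\infty$, let $H_j$ be the disjoint union of $T_j$ and the complete graph on $d$ vertices. The chromatic numbers are as required.

Map $\F_2(H_{j+1})$ to $\F_2(H_j)$ by truncating sequences and subtrees, leaving everything else fixed. This maps each fibre onto the corresponding fibre, and the leaves of a subtree onto the leaves of its truncation. So it is a surjective bounded morphism. A thread of sequences is an infinite sequence, and a thread of subtrees is a binary subtree of infinite height. The latter sees the former iff the sequence is a branch of the subtree. All other threads are constant, and the remaining arrows are determined by the fibres and by the complete graph. So the limit is $\F_2(H_\infty)$.
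\end{proof}

\begin{theorem}\label{thm.ax}
Let there be one agent, let $\tau$ be wild, and suppose that $\Lambda_\tau=\SPLKw+\Gamma$. Then for every $h$, the set $\Gamma$ contains a formula with more than $h$ variables that is neither canonical nor elementary.
\end{theorem}

\begin{proof}
Suppose that every member of $\Gamma$ with more than $h$ variables is canonical or elementary. By Prop.~\ref{prop.theta}, $\theta:=\theta_{h+1}(\LS_\tau)$ belongs to $\Lambda_\tau$. So $\theta$ is a theorem of $\SPLKw+\Gamma_0$ for some finite $\Gamma_0\subseteq\Gamma$. Let $h'\ge1$ bound the number of variables in each member of $\Gamma_0$. Apply Lemma~\ref{lem.drop} with $c=2^{h'}$ and $d=2^{h+1}$.

We show that each $\psi\in\Gamma_0$ is valid on $\F_2(H_\infty)$. As $\psi\in\Lambda_\tau$, it is valid on $\F^+_2(H)$ for every $H$. If $\psi$ has at most $h$ variables, Lemma~\ref{lem.main}.2 applies directly, since $\chi(H_\infty)>2^h$. Otherwise $\psi$ is canonical or elementary. It is valid on every $\F_2(H_j)$ by Lemma~\ref{lem.main}.2, since $\chi(H_j)>2^{h'}$. So it is valid on $\F_2(H_\infty)$ by Lemma~\ref{lem.limit}.

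It follows that $\F_2(H_\infty)\vDash\theta$. By Lemma~\ref{lem.main}.1, this frame is branching, has chromatic number at most $2^{h+1}$, and does not validate $\LS_\tau$. This contradicts Prop.~\ref{prop.theta}.
\end{proof}

The proof uses the canonical relation only at sets that contain some $\neg\Kw\xi$. So the theorem is unaffected if canonicity is defined with a variant of the canonical frame that supplies successors to the other sets.

\section{Comparison with the literature}\label{sec.lit}

Knowing whether is also studied under the name \emph{non-contingency}. Axiomatizations over the common frame classes are due to Humberstone \cite{Hum}, Kuhn \cite{Kuhn}, Zolin \cite{Zolin}, and Fan, Wang and van Ditmarsch \cite{FWD13,FWD14,FWD15}. The closest work on frame definability is \cite[Prop.~13]{FWD13} and Zolin's earlier theorem that every non-empty definable class contains all functional frames \cite{Zolin}. Neither says anything about definability within the branching frames. Indeed, by Prop.~\ref{prop.tame} the five properties treated in \cite{FWD13} all become definable there. We know of no earlier undefinability result for this language on branching frames.

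Zolin also shows that his systems for the serial, transitive and Euclidean frames have first-order definable classes of frames. By Theorem~\ref{thm.ax}, a wild condition has no axiomatization by formulas with this property. More recently, Sierra Miranda, Wang and Zenger \cite{SWZ} give labelled sequent calculi for conditions stating that a path of a given shape implies an arrow. Ding and Yang \cite{DY} develop a general theory of bisimulation and axiomatization for operators such as $\Kw$. Theorem~\ref{thm.ax} concerns axiomatic extensions of $\SPLKw$, and it places no restriction on labelled calculi or on systems with further rules.

The methods of Section~\ref{sec.ax} come from normal modal logic. Chromatic numbers appear in Hughes's study of the frames in which every world sees a reflexive world \cite{Hughes}. Hodkinson and Venema \cite{HV} rule out canonical axiomatizations by letting the chromatic number drop in an inverse limit, and the proof of Theorem~\ref{thm.ax} follows their scheme. Goldblatt and Hodkinson \cite{GH} apply the scheme to the McKinsey--Lemmon logic, using frames whose middle worlds stand for sets of end worlds. Lemma~\ref{lem.drop} is in the spirit of their construction. Kikot \cite{Kikot} proves a dichotomy for conditions of the form $\forall x\exists\bar y\bigwedge(\text{atoms})$, starting from pairs of frames that differ in one arrow, much as our seeds differ in one world. In these works the logic in the language with $K$ is already badly behaved. Here it is axiomatized by one canonical and elementary formula, and the difficulty comes entirely from replacing $K$ by $\Kw$. In fact $p\to\hK\hK p$ is Kikot's opening example of good behaviour.

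Finally, $2$-colourability of hypergraphs is the classical Property~B, and the colouring in Prop.~\ref{prop.classes}.2 is a version of the known splitting of an ordered set into disjoint cofinal subsets \cite{Stone}.

\section{Conclusions and further research}

Removing the worlds with at most one successor has the following effect.
\begin{itemize}
\item Knowing whether defines the same frame classes as knowing that among transitive frames, as it already does among reflexive ones. Among symmetric frames and among Euclidean frames this holds for one agent and fails for two or more.
\item For one agent, exactly the tame Lemmon--Scott conditions become definable. The wild ones need $\frac1r\log_2N+O(1)$ variables on $r$-branching frames with at most $N$ worlds.
\end{itemize}
The frames behind the second result also show that every set of axioms over $\SPLKw$ for a wild condition has infinitely many members that are neither canonical nor elementary.

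\medskip

\noindent Some questions remain open.
\begin{itemize}
\item We have not proved a converse of Theorem~\ref{thm.ax}. Does $\Lambda_\tau$ have an axiomatization by canonical formulas for every tame $\tau$?
\item Is it decidable whether a one-agent Sahlqvist formula is $\Kw$-definable on the branching frames? The case of density shows that the nesting of $K$ does not settle the matter.
\item If an $\EL$-formula is matched on the branching frames by a set of $\PLKw$-formulas, is it always matched by a single one?
\end{itemize}

\end{document}
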